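# Counterfactual Learning of Gaussian Policies: The Computational Price of a Variance Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual risk minimization (CRM) with continuous actions often uses Gaussian policies with a minimal variance, so that exploration continues after deployment. Its guarantees concern the global minimizer of a non-convex objective. We ask how much of this variance must be given up before an algorithm can reach them, with no model of the losses. First, for linear means in a ball of radius $B$, we show that learning is NP-hard if none is given up. Giving up a small fraction $\kappa$ makes the complexity $\exp(\Theta(B^2/\kappa))$, where the lower bound assumes Gap-ETH. With $n$ samples, the threshold for polynomial time is $\kappa\asymp1/\log n$. Our algorithm is minimax optimal up to a factor $O(\log n)$ for all $n$ and $B$, although the importance weights are unbounded. Second, we obtain a near-parametric rate in polynomial time against counterfactual loss predictor policies. Finally, we show that the full variance can be kept if the learned mean may be nonlinear.

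## 1 Introduction

Logged bandit feedback records the loss of one action per context. When the action is a bid or a dose, Zenati et al. (2025) learn from such data a Gaussian policy whose mean is linear in given features, or is a soft-argmin over anchor actions (their counterfactual loss predictor, CLP). They suggest a floor on the variance to preserve future exploration, and their main experimental section sets the variance to that of the logging policy.

Their second theme is optimization. They prove an excess risk bound of order $\sqrt{\log n/n}$ for a global minimizer of the CRM objective. They also find that soft clipping and proximal point methods lead to better local solutions. This leaves open whether any polynomial-time method satisfies the bound.

In this paper, we connect the two themes by asking what the variance floor costs in computation. Part of the noise that a Gaussian policy adds to its action can be viewed as noise on its parameter. A learner who may drop that part only needs to find a good value of the noisy parameter, and such values are plentiful. Our findings are as follows.

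1. *A vanishing fraction of the variance suffices.* If the variance may decrease by a fraction $\kappa$, random search competes with all linear means of norm at most $B$ in time $e^{B^2/\kappa}\,\mathrm{poly}(n,d)$. Its excess risk is nearly minimax and does not depend on the dimension $d$. A variant competes with CLP policies (Section 4).

2. *This trade-off cannot be improved.* At $\kappa=0$, achieving any polynomial rate is NP-hard. Under Gap-ETH, the exponent $B^2/\kappa$ is optimal up to a constant, and polynomial time is impossible for $\kappa=o(1/\log n)$ (Section 5).

3. *A richer mean removes the trade-off.* A suitable joint kernel on contexts and actions makes the problem convex at full variance. For fixed $B$, the resulting rate is exactly of order $n^{-1/2}$ (Section 6).

## 2 Related Work

The statistical theory of CRM (Swaminathan and Joachims, 2015) now covers unbounded weights, through implicit exploration (Gabbianelli et al., 2024) and logarithmic smoothing (Sakhi et al., 2024). We use the latter to select among finitely many policies. For large classes, these guarantees presuppose global optimization.

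Existing computational results avoid this step in three ways. (i) Wang et al. (2024) reduce it to a classification oracle. (ii) Aouali and Sakhi (2026) exhibit exponentially many local optima for softmax policies and advocate concave weighted likelihoods, which target a different policy. (iii) Li et al. (2026) and Zheng (2026) rely on compatibility or realizability assumptions on the value function. We use no oracle and no model of the losses, and we compete with the best policy in the class.

The closest results come from supervised learning. Proper learning of halfspaces with margin $\gamma$ is possible in time exponential in $1/\gamma^2$ at fixed accuracy (Ben-David and Simon, 2000), and this is nearly optimal (Diakonikolas et al., 2019). For Lipschitz losses of a linear predictor, random initialization reaches accuracy $\varepsilon$ in time $\exp(\tilde O(1/\varepsilon^2))$ (Zhang et al., 2015). At the accuracy $\varepsilon\approx n^{-1/2}$ of CRM bounds, this is exponential in $n$. Shalev-Shwartz et al. (2011) learn improperly by embedding an analytic transfer function in a kernel space, which is the starting point of Section 6.

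Viewing a stochastic policy as a distribution over parameters is standard in PAC-Bayesian analysis (London and Sandler, 2019). To our knowledge, the resulting trade-off between variance and running time has not been identified.

## 3 Modeling of Gaussian Policies

We first describe the setting, and then the best rate available without computational constraints.

### 3.1 Background

We observe $n\ge3$ i.i.d. triples $(x_i,a_i,y_i)$. The action is drawn from a known logging policy $\pi_0(\cdot|x)=\mathcal N(\mu_0(x),\sigma^2)$ on $\mathbb R$. The distributions of the context and of the loss $y\in[-1,0]$ are arbitrary. A policy $\pi$ has weight $w^\pi=\pi/\pi_0$ and risk $L(\pi)=\mathbb E[y\,w^\pi(x,a)]$.

We replace $a$ by $(a-\mu_0(x))/\sigma$, so that $\pi_0$ has the standard normal density $\varphi$. Norms $\|\cdot\|_p$ and inner products of functions are taken under the logging distribution. The weight of $\mathcal N(t,1)$ is
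$$e_t(a)=e^{ta-t^2/2},\qquad\text{and}\qquad \|e_t\|_p=e^{(p-1)t^2/2}.$$

Let $\psi(x)\in\mathbb R^d$ be features of unit norm. Features of smaller norm are completed by one extra coordinate. For $B\ge1$, we define
$$\pi_{\theta,s^2}(\cdot|x)=\mathcal N(\langle\theta,\psi(x)\rangle,s^2),\qquad \Pi_B=\{\pi_{\beta,1}:\|\beta\|\le B\}.$$
When $\mu_0$ is linear in $\psi$, this is a ball around $\pi_0$ in the *linear* or *poly* class of Zenati et al. Since $\|\psi(x)\|=1$, we have the *variance splitting* identity
$$\pi_{\theta,\,s^2+\kappa}=\mathbb E_{\xi\sim\mathcal N(\theta,\kappa I)}\big[\pi_{\xi,s^2}\big].\tag{1}$$

We measure a learner by its excess risk
$$\mathcal E(\hat\pi)=\mathbb E\Big[\big(L(\hat\pi)-\min_{\pi\in\Pi_B}L(\pi)\big)_+\Big].$$
For a comparator $\pi^*$, we write $\sigma_*^2=\mathrm{Var}[w^{\pi^*}]$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

Running times count arithmetic operations, Gaussian draws, and evaluations of $\psi$, $\mu_0$, elementary functions and the (complex) error function. Hardness results concern ordinary randomized algorithms, which read finitely many digits of each sample.

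### 3.2 The Statistical Benchmark

With $u_n=\sqrt{2\log n}$, let
$$r_n(B)=\min_{1\le p\le2}\frac{e^{(p-1)B^2/2}}{n^{1-1/p}}=\begin{cases}e^{B^2/2}/\sqrt n&\text{if } B\le u_n/2,\\ e^{-(u_n-B)^2/2}&\text{if } u_n/2\le B\le u_n,\\ 1&\text{if } B\ge u_n.\end{cases}$$
Note that $r_n(B)\ge n^{-1/2}$.

**Proposition 3.1 (Minimax lower bound).** *For every learner, whatever its output and running time, there is an environment in which*
$$\mathcal E(\hat\pi)\gtrsim \frac{r_n(B)}{\min\{B,\sqrt{\log n}\}}.$$

The boundary $B=u_n$ agrees with the sample size $e^{\mathrm{KL}}$ required by importance sampling (Chatterjee and Diaconis, 2018). Beyond it, every policy trivially has excess risk at most $r_n(B)$. All proofs are in the appendix.

## 4 On Optimization by Variance Splitting

We introduce a generic search procedure, and then apply it to linear and CLP means.

### 4.1 Random Search with Logarithmic Smoothing

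> **Algorithm 1: Random search**
>
> **Input:** a measurable family of policies $(\pi_\xi)_{\xi\in\mathbb R^D}$, a radius $C$, and $\kappa>0$.
>
> 1. Set $N=\lceil4ne^{C^2/\kappa}\log n\rceil$, $\ell=C^2/\kappa+6\log n$, and $\Lambda=\{2^{-k}:k=0,\dots,\lfloor\log_2n\rfloor\}$.
> 2. Draw $\xi_1,\dots,\xi_N$ independently from $\mathcal N(0,\kappa I)$.
> 3. Over $\pi\in\{\pi_{\xi_1},\dots,\pi_{\xi_N}\}$ and $\lambda\in\Lambda$, minimize
> $$S(\pi,\lambda)=-\frac1{\lambda n}\sum_{i=1}^n\log\big(1-\lambda y_iw^\pi(x_i,a_i)\big)+\frac{\ell}{\lambda n}.$$
>
> **Output:** the minimizing policy $\hat\pi$.

**Proposition 4.1 (Oracle inequality).** *For every $\|\beta\|\le C$ and $p\in[1,2]$, with probability at least $1-2/n$,*
$$L(\hat\pi)\le\mathbb E_{\xi\sim\mathcal N(\beta,\kappa I)}\Big[L(\pi_\xi)+4\|w^{\pi_\xi}\|_p(\ell/n)^{1-1/p}\Big]+n^{-1/2}.$$

No candidate needs to be close to $\beta$. One of them only has to be nearly as good as an average draw from $\mathcal N(\beta,\kappa I)$, which is why $D$ does not appear.

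### 4.2 Linear Means

For the candidates $\pi_\xi=\pi_{\xi,1-\kappa}$, identity (1) shows that this average draw has exactly the risk of $\pi_{\beta,1}$.

**Proposition 4.2 (Excess risk with reduced variance).** *Let $\kappa\in(0,1)$. With these candidates and $C=B$, Algorithm 1 runs in time $O(e^{B^2/\kappa}\,d\,n^2\log^2n)$ and satisfies*
$$\mathcal E(\hat\pi)\le7\sqrt{\frac{B^2/\kappa+6\log n}{1-\kappa}}\;r_n(B).$$
*If $\kappa\le1/(2B^2)$, then moreover, for every $\pi^*\in\Pi_B$, with probability at least $1-2/n$,*
$$L(\hat\pi)-L(\pi^*)\lesssim\sqrt{\frac{(1+\sigma_*^2)(B^2/\kappa+\log n)}n}.$$

**Remark 4.1.** For $B\le u_n$, take $\kappa=\min\{1/2,B^2/\log n\}$, so that $B^2/\kappa\le4\log n$. The running time is then a fixed polynomial, and $\mathcal E(\hat\pi)\lesssim\sqrt{\log n}\,r_n(B)$. This is within a factor $O(\log n)$ of Proposition 3.1, uniformly in $B$ and $d$.

### 4.3 CLP Means

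The loss predictor of a CLP policy is linear in the context features at each of its $m$ anchors. In standardized units, such a policy is therefore $\mathcal N(G_x(\theta\psi(x)),1)$, where
$$G_x(u)=\frac{\sum_{k=1}^mb_k(x)e^{u_k}}{\sum_{k=1}^me^{u_k}},\qquad\theta\in\mathbb R^{m\times d}.$$
Here the $b_k(x)$ are the standardized anchors, and $\theta$ absorbs the temperature and the Nyström embedding. We assume $|b_k(x)|\le A$ for some $A\ge1$, and let $\Pi_{\rm CLP}$ be the class with $\|\theta\|_F\le C$.

Parameter noise is no longer Gaussian action noise, so reducing the variance does not cancel it. We cancel it with imaginary noise on the logits instead, a device from measurement error models (Novick and Stefanski, 2002). This yields a signed density. For $\kappa$ of order $1/\log n$, we show that it is positive outside a region of mass $O(1/n)$.

**Proposition 4.3 (Excess risk against CLP policies).** *Let $\varepsilon\in(0,1/2]$ and $T=(1+A^2C^2/\varepsilon^2)(A^2+\log(nm))$. There are a value of $\kappa$ and a family of candidates for which Algorithm 1 runs in time $d\,e^{O(T)}$ and satisfies, for every $\pi^*\in\Pi_{\rm CLP}$, with probability at least $1-2/n$,*
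$$L(\hat\pi)-L(\pi^*)\lesssim\sqrt{\frac{(1+\sigma_*^2)\,T}{n}}.$$
*The density of $\hat\pi$ is everywhere within a factor $\frac{1+\varepsilon}{1-\varepsilon}$ of that of a CLP policy with some parameter $\theta\in\mathbb R^{m\times d}$.*

**Comparison with related work.** For fixed $A$, $C$ and $\varepsilon$, the time is polynomial in $(n,m,d)$ and $T=O(\log(nm))$. Proposition 5.1 of Zenati et al. has the same form, with a complexity term of order $md\log n$ in place of $T$. It concerns a global minimizer. It also assumes bounded weights, which fails for distinct Gaussians of equal variance.

## 5 Analysis of the Computational Cost

We now show that the exponent in Proposition 4.2 is the right one. A learner has *slack* $\kappa$ if it always returns some $\pi_{\theta,s^2}$ with $s^2\ge1-\kappa$, where $\theta\in\mathbb R^d$ is unrestricted. It is *efficient* if it runs in time $\mathrm{poly}(n,d)$ and, for some $\alpha>0$, has $\mathcal E(\hat\pi)\le\mathrm{poly}(d)\,n^{-\alpha}$ in every environment.

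Consider the problem of distinguishing satisfiable 3-CNF formulas from those in which every assignment violates a fraction $\delta_0$ of the clauses. Each clause has three distinct variables. By the PCP theorem, this is NP-hard for some $\delta_0>0$ (Arora et al., 1998). Randomized Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017) asserts that, for some $\delta_0,c_0>0$, no randomized algorithm solves it in time $O(2^{c_0k})$ on formulas with $k$ variables and $O(k)$ clauses.

**Proposition 5.1 (Price of the variance floor).** *Fix $B\ge1$.*

*(i) Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner has slack $n^{-\Omega(1)}$. In particular, none has slack $0$.*

*(ii) Under Gap-ETH, no efficient learner has slack $o(1/\log n)$.*

*(iii) Under Gap-ETH, there is $c>0$, independent of $B$, with the following property. No learner that takes $\kappa$ as input and chooses its sample size can have slack $\kappa$, excess risk at most $\kappa^2$, and running time $e^{cB^2/\kappa}\,\mathrm{poly}(d,1/\kappa)$.*

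Conversely, Proposition 4.2 gives an efficient learner with slack $c/\log n$ for every $c>0$. For $\kappa\le1/2$, it also reaches excess risk $\kappa^2$ in time $d\,e^{O(B^2/\kappa)}$. Parts (ii) and (iii) are therefore sharp.

**Remark 5.1.** In the hard instances, the losses are smooth and noiseless, and the comparator has $\sigma_*^2=O(B^2/d)$. The difficulty does not come from large weights, and no clipping rule or solver can remove it.

## 6 On Keeping the Full Variance with a Joint Kernel

Proposition 5.1 constrains both the variance and the form of the mean. We now relax the second constraint only.

Let $b=\sqrt{1+B^2}$ and $\rho=B^2/b^2$, and let $(h_j)$ be the orthonormal Hermite polynomials. We embed contexts and actions jointly by
$$\Psi(x,a)=\big(\rho^{j/2}h_j(a)\,\psi(x)^{\otimes j}\big)_{j\ge0}\in\mathcal H=\bigoplus_{j\ge0}(\mathbb R^d)^{\otimes j},$$
and write $f(x,a)=\langle f,\Psi(x,a)\rangle_{\mathcal H}$ for $f\in\mathcal H$. By Mehler's formula, the kernel is
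$$\langle\Psi(x,a),\Psi(x',a')\rangle_{\mathcal H}=\frac{1}{\varphi(a)\sqrt{1-c^2}}\,\varphi\Big(\frac{a-ca'}{\sqrt{1-c^2}}\Big),\qquad c=\rho\langle\psi(x),\psi(x')\rangle.\tag{2}$$

The function $f(x,\cdot)$ need not be a valid importance weight. A *rounding* of it consists of the weight $v$ of a mixture of laws $\mathcal N(t,1)$ with $|t|\le B$, and a loss predictor $s:\mathbb R\to[-\frac12,\frac12]$, such that
$$\tfrac12\|v-f(x,\cdot)\|_1\le\langle s,\,e_t-f(x,\cdot)\rangle+3/n\qquad\text{for all }|t|\le B.\tag{3}$$
Appendix D computes a rounding by linear programming, with a fixed deterministic rule.

> **Algorithm 2: Kernel gradient descent with rounding**
>
> Set $r=r_n(b)$ and $f_1=0$. For $i=1,\dots,n$:
>
> 1. Let $\pi_i(\cdot|x)$ and $s_i(x,\cdot)$ denote the mixture and the loss predictor that round $f_i(x,\cdot)$. Compute $g_i=y_i+\frac12-s_i(x_i,a_i)$.
> 2. Let $f_{i+1}$ be the projection of $f_i-(r/b)\,g_i\Psi(x_i,a_i)$ on the ball of radius $r\sqrt n$.
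>
> **Output:** $\bar\pi=\frac1n\sum_i\pi_i$.

**Proposition 6.1 (Excess risk at full variance).** *Algorithm 2 satisfies $\mathcal E(\bar\pi)\le11B\,r_n(B)$. Training, and evaluating $\bar\pi$ at a new context, take time $\mathrm{poly}(n,d,B)$.*

This matches Proposition 3.1 up to a constant for fixed $B$, and up to $O(\log n)$ for all $B\le u_n$. Clipping appears only in the proof, where one clipped weight generates approximations of all the others.

**Remark 6.1.** With a second sample of size $n$, the mixture can be replaced by a single policy $\mathcal N(\hat\mu(x),1)$ with $|\hat\mu|\le B$ and excess risk $\lesssim(B+\sqrt{\log n})\,r_n(B)$ (Appendix D). A nonlinear mean alone thus turns an NP-hard problem into a polynomial one.

## 7 Conclusion and Discussion

We have determined how much variance a learner with a linear mean must give up to run in polynomial time, and shown that this costs at most a logarithmic factor statistically. The results concern scalar actions and comparators with the variance of a Gaussian logging policy. The polynomials can have high degree, and we have not tested the algorithms empirically.

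Two questions remain open. We do not know whether the output in Proposition 4.3 can be made exactly a CLP policy. Also, at slack $0$ and accuracy $\varepsilon$, our results only place the complexity between $e^{\Omega(B^2/\sqrt\varepsilon)}$ and $e^{O(B^2/\varepsilon)}$. The upper bound follows by taking $\kappa=\varepsilon/2$ and resetting the variance to one, which moves the policy by at most $\kappa$ in total variation.

---

# Appendix

Appendix A proves the minimax lower bound. Appendix B analyzes random search, Appendix C proves the hardness results, and Appendix D treats the kernel method. Throughout, $Z$ is standard normal and $\bar\Phi(t)=\mathbb P(Z>t)$. For $t\ge0$, we use the standard bounds $\mathbb P(|Z|>t)\le e^{-t^2/2}$ and $\bar\Phi(t)\ge\varphi(t)/(1+t)$.

## A The Minimax Lower Bound

*Proof of Proposition 3.1.* Take a single context, and set
$$a_0=\min\{u_n,2B\}\ge1,\qquad\varepsilon=\frac{e^{a_0^2/4}}{8\sqrt n}\le\frac18,\qquad g(a)=\varepsilon\,\mathrm{sign}(a)\,\mathbf 1\{|a|>a_0\}.$$
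In environment $\pm$, let $-y$ be Bernoulli with mean $\frac12\pm g(a)$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, the two laws of the sample satisfy
$$\mathrm{KL}\le ne^{-a_0^2/2}\frac{4\varepsilon^2}{1/4-\varepsilon^2}\le\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

The risk of $\pi$ is $-\frac12\mp\mathbb E_\pi g$. The policy $\mathcal N(\pm B,1)\in\Pi_B$ has risk $-\frac12-\Delta$, where
$$\Delta=\varepsilon\big(\bar\Phi(a_0-B)-\bar\Phi(a_0+B)\big).$$
In one of the two environments, the event $\pm\mathbb E_{\hat\pi}g\le0$ has probability at least $1/4$. There, $\mathcal E(\hat\pi)\ge\Delta/4$.

Let $t=(a_0-B)_+\le\min\{B,u_n/2\}$. Since $\bar\Phi(a_0+B)\le e^{-2a_0B}\bar\Phi(a_0-B)$, we have $\Delta\ge\varepsilon\varphi(t)/(2+2t)$. Finally, $8\varepsilon e^{-t^2/2}=r_n(B)$ in each of the three regimes. ∎

## B Analysis of Random Search

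### B.1 Proof of Proposition 4.1

**Step 1: Selection.** This step follows Sakhi et al. (2024). Fix $N$ candidates and $\ell\ge1$ with $2N|\Lambda|e^{-\ell}\le1/n$, which holds in Algorithm 1. We claim that, with probability at least $1-1/n$, every candidate $\pi$ satisfies
$$L(\hat\pi)\le L(\pi)+4\epsilon_\pi,\qquad\epsilon_\pi=\|w^\pi\|_p(\ell/n)^{1-1/p}.\tag{4}$$

Let $z=-\lambda yw^\pi\ge0$, so that $\mathbb Ez=-\lambda L(\pi)$. We have
$$\mathbb E[1+z]\le e^{\mathbb Ez},\qquad\mathbb E\frac1{1+z}=1-\mathbb Ez+\mathbb E\frac{z^2}{1+z}\le e^{-\mathbb Ez+\mathbb Ez^p}.$$
Apply Markov's inequality to $\prod_i(1+z_i)^{\pm1}$, and take a union bound. With probability at least $1-1/n$, all candidates and all $\lambda\in\Lambda$ satisfy
$$L(\pi)\le S(\pi,\lambda)\le L(\pi)+\lambda^{p-1}\|w^\pi\|_p^p+\frac{2\ell}{\lambda n}.$$

If $\epsilon_\pi\ge1$, then (4) is trivial. Otherwise $\ell<n$, because $\|w^\pi\|_p\ge1$, and
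$$\lambda_0=\frac{\ell}{n\epsilon_\pi}=\frac{(\ell/n)^{1/p}}{\|w^\pi\|_p}\in[1/n,1].$$
Choose $\lambda\in\Lambda\cap[\lambda_0,2\lambda_0)$. Each of the last two terms above is then at most $2\epsilon_\pi$, which gives (4).

**Step 2: Sampling.** Let $P=\mathcal N(0,\kappa I)$ and $Q=\mathcal N(\beta,\kappa I)$. Define $F(\xi)=L(\pi_\xi)+4\epsilon_{\pi_\xi}$ and $\bar F=\mathbb E_QF$. We may assume $\bar F<0$, since $L(\hat\pi)\le0$.

Let $E=\{F\le\bar F+n^{-1/2}\}$. Markov's inequality for $F+1\ge0$ gives $Q(E)\ge1/(2\sqrt n)$. By Cauchy–Schwarz,
$$Q(E)^2\le P(E)\,\mathbb E_P\big[(dQ/dP)^2\big]=P(E)\,e^{\|\beta\|^2/\kappa}.$$
Thus $P(E)\ge e^{-C^2/\kappa}/(4n)$, and some $\xi_j$ lies in $E$ with probability at least $1-1/n$. Applying (4) to this candidate concludes the proof. ∎

### B.2 Proof of Proposition 4.2

Let $\|\beta\|\le B$ and $Q=\mathcal N(\beta,\kappa I)$. By (1), $\mathbb E_QL(\pi_\xi)=L(\pi_{\beta,1})$, so it remains to control the weights.

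**Step 1: An exact moment.** Let $p\in(1,2]$, and write $v=p-1$, $s^2=1-\kappa$ and $\alpha=1-v^2\kappa\ge s^2$. A Gaussian integral shows that the weight of $\mathcal N(t,s^2)$ has $p$-th moment
$$s^{-v}(1+v\kappa)^{-1/2}\exp\Big(\frac{pv\,t^2}{2(1+v\kappa)}\Big).$$
For $t\sim\mathcal N(t_0,\kappa)$ and $c\kappa<1$, we have $\mathbb Ee^{ct^2/2}=(1-c\kappa)^{-1/2}e^{ct_0^2/(2-2c\kappa)}$. Here $c=pv/(1+v\kappa)$, so that $1-c\kappa=\alpha/(1+v\kappa)$. Hence, for any $\theta$,
$$\mathbb E_{\xi\sim\mathcal N(\theta,\kappa I)}\|w^{\pi_\xi}\|_p^p=\frac{1}{s^{v}\sqrt\alpha}\,\mathbb E_x\exp\Big(\frac{pv\langle\theta,\psi(x)\rangle^2}{2\alpha}\Big),\tag{5}$$
and the prefactor is at most $s^{-p}$.

**Step 2: A change of measure.** Using (5) at $\theta=\beta$ would inflate the exponent by $1/\alpha$. We use it instead under $Q'=\mathcal N(\alpha\beta,\kappa I)$. Hölder's inequality with exponents $p/v$ and $p$ gives
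$$\mathbb E_Q\|w^{\pi_\xi}\|_p\le\Big\|\frac{dQ}{dQ'}\Big\|_{L^{p/v}(Q')}\big(\mathbb E_{Q'}\|w^{\pi_\xi}\|_p^p\big)^{1/p}\le\frac1s\exp\Big(\frac{(1-\alpha)^2B^2}{2v\kappa}+\frac{v\alpha B^2}2\Big).$$
Since $(1-\alpha)^2/(v\kappa)=v(1-\alpha)$, the right-hand side equals $s^{-1}e^{(p-1)B^2/2}$. This bound also holds for $p=1$.

**Step 3: Conclusion.** Choose $\beta$ optimal in $\Pi_B$, and $p$ attaining $r_n(B)$. Proposition 4.1 gives
$$\mathcal E(\hat\pi)\le4s^{-1}\sqrt\ell\,r_n(B)+n^{-1/2}+2/n,$$
which implies the first claim.

For the second, use (5) with $p=2$ and $\theta$ the parameter of $\pi^*$. If $\kappa\le1/(2B^2)$, then $t^2/(1-\kappa)\le t^2+1$ for $|t|\le B$. Therefore $\mathbb E_Q\|w^{\pi_\xi}\|_2^2\le2e(1+\sigma_*^2)$, and Proposition 4.1 applies again.

Each candidate costs $O(nd+n\log n)$ operations, which gives the running time. ∎

### B.3 Proof of Proposition 4.3

We use the parameters
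$$R=6A+\sqrt{2\log(nm)},\quad H=6AR,\quad\kappa=\Big(\frac\varepsilon{2H}\Big)^2,\quad\vartheta=\frac{e^{-2A^2}}n,\quad J=\Big\lceil\frac m\vartheta\Big\rceil.$$
They satisfy $e^{-(R-4A)^2/2}\le\vartheta/m$. As $1/\kappa\ge3R^2$, they also satisfy $Jm\,e^{-1/(2\kappa)}\le\vartheta$. We fix $x$ and write $G=G_x$.

**Step 1: Perturbing the logits.** The denominator of $G$ has positive real part on $\{z\in\mathbb C^m:\|\mathrm{Im}\,z\|_\infty<\pi/2\}$, so $G$ is holomorphic there. For real $u$ with softmax weights $\omega_k$,
$$G(u+z)-G(u)=\frac{\sum_k\omega_k(b_k-G(u))(e^{z_k}-1)}{\sum_k\omega_ke^{z_k}}.$$
Let $v$ be real with $\|v\|_\infty\le1$. The last denominator has modulus at least $\cos1\ge1/2$ for $z=iv$, and at least $1/e$ for $z=v$. Hence
$$|G(u+iv)-G(u)|\le4A\sum_k\omega_k|v_k|,\qquad|G(u+v)-G(u)|\le10A\sum_k\omega_k|v_k|.\tag{6}$$
Similarly, $|G(u+iv)|\le2A$.

For complex $\zeta$, we have $\int\varphi(a-\zeta)\,da=1$ and $|\varphi(a-\zeta)|=e^{(\mathrm{Im}\,\zeta)^2/2}\varphi(a-\mathrm{Re}\,\zeta)$. It follows that
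$$\int|\varphi(a-G(u+iv))|\,da\le e^{2A^2},\qquad\int_{|a-G(u)|>R}|\varphi(a-G(u+iv))|\,da\le\frac1n.\tag{7}$$

**Step 2: The candidates.** A candidate is indexed by $\xi=(\theta,v_1,\dots,v_J)$, with $v_j\in\mathbb R^m$. With $u=\theta\psi(x)$ and $\mu=G(u)$, define
$$q_\xi(a)=\frac1J\sum_{j:\,\|v_j\|_\infty\le1}\mathrm{Re}\,\varphi\big(a-G(u+iv_j)\big).$$
Call $\xi$ *regular* if $\|v_j\|_\infty\le1$ for all $j$, and $\frac1J\sum_je^{H|v_{jk}|}\le1+\varepsilon$ for all $k$.

Let $\xi$ be regular, $|a-\mu|\le R$, and $\delta_j=G(u+iv_j)-\mu$. By (6) and convexity,
$$\Big|\frac{\varphi(a-\mu-\delta_j)}{\varphi(a-\mu)}-1\Big|\le e^{|\delta_j|(R+2A)}-1\le\sum_k\omega_ke^{H|v_{jk}|}-1.$$
Averaging over $j$ gives $|q_\xi(a)/\varphi(a-\mu)-1|\le\varepsilon$.

For regular $\xi$, let $\pi_\xi(\cdot|x)$ be proportional to $q_\xi(a)$ for $|a-\mu|\le R$, and to $\varphi(a-\mu)$ elsewhere. The normalizing constant lies in $[1-\varepsilon,1+\varepsilon]$ and is explicit in terms of the error function. For other $\xi$, let $\pi_\xi(\cdot|x)=\mathcal N(\mu,1)$. In both cases, $\pi_\xi(a|x)$ is within a factor $\frac{1+\varepsilon}{1-\varepsilon}\le3$ of $\varphi(a-\mu)$.

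**Step 3: The bias.** Let $\theta^*$ be the parameter of $\pi^*$, and set $u^*=\theta^*\psi(x)$ and $Q=\mathcal N((\theta^*,0),\kappa I)$. Under $Q$, we have $u=u^*+U$, where $U,v_1,\dots,v_J$ are independent $\mathcal N(0,\kappa I_m)$ vectors.

The variable $e^{H|v_{jk}|}$ is distributed as $e^{c|Z|}$, with $c=\varepsilon/2\le1/4$. Its mean is $2e^{c^2/2}(1-\bar\Phi(c))\le1+c$. Its variance is at most $c^2\,\mathbb E[Z^2e^{|Z|/2}]\le3c^2$. By Chebyshev's inequality, $\xi$ is irregular with probability at most $3m/J+\vartheta\le4\vartheta$.

For regular $\xi$, we have $\int q_\xi=1$. By (7), replacing the tails changes $q_\xi$ by at most $2/n$ in $L^1(da)$, and normalizing costs at most another $2/n$. Therefore
$$\mathbb E_Q\int|\pi_\xi(a|x)-q_\xi(a)|\,da\le\frac4n+4\vartheta(1+e^{2A^2})\le\frac{12}n.$$

Now let $W=U+iv_1$ and $E=\{\|W\|_\infty\le1\}$, so that $\mathbb P(E^c)\le me^{-1/(2\kappa)}\le\vartheta$. Both $E$ and the law of $W$ are invariant under multiplication by complex numbers of modulus one. The mean value property of holomorphic functions then gives
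$$\mathbb E\big[\varphi(a-G(u^*+W))\,\mathbf 1_E\big]=\mathbb P(E)\,\pi^*(a|x).$$
With (7), this yields
$$\int|\mathbb E_Qq_\xi(a)-\pi^*(a|x)|\,da\le(1+e^{2A^2})\vartheta\le\frac2n.$$
Altogether, $\mathbb E_QL(\pi_\xi)\le L(\pi^*)+14/n$.

**Step 4: The weights.** If $\|U\|_\infty\le1$, then (6) and $|G|\le A$ on real vectors give
$$G(u^*+U)^2\le G(u^*)^2+20A^2\sum_k\omega_k|U_k|.$$
Since $20A^2\le H$, convexity yields
$$\mathbb Ee^{G(u^*+U)^2}\le(1+c)\,e^{G(u^*)^2}+\vartheta e^{A^2}\le2e^{G(u^*)^2}.$$
Averaging over $x$ and using the factor $3$ of Step 2, we get $\mathbb E_Q\|w^{\pi_\xi}\|_2^2\le18(1+\sigma_*^2)$.

Proposition 4.1 with $p=2$ now gives the risk bound, because $\ell=O(T)$. The running time is $O(Nn(md+mJ+\log n))=d\,e^{O(T)}$. ∎

## C Hardness of Learning with a Variance Floor

*Proof of Proposition 5.1.* As in lower bounds for margin halfspaces (Diakonikolas et al., 2019), we encode an assignment by a vector with entries of order $1/\sqrt d$. Periodic losses allow us to invert the Gaussian smoothing exactly and to handle parameters of any norm.

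**Step 1: Not-all-equal constraints.** Replace each clause $l_1\vee l_2\vee l_3$ by $\mathrm{NAE}(l_1,l_2,t)$ and $\mathrm{NAE}(\neg t,l_3,F)$. Here $t$ is a fresh variable, and $F$ is a variable shared by all clauses. Flipping all variables preserves these constraints, so we may take $F$ false. The two constraints can then be satisfied together exactly when the clause holds.

It thus suffices to distinguish satisfiable NAE instances from those in which every assignment violates a fraction $\delta=\delta_0/2$ of the constraints. Their number $d$ of variables is linear in the number of variables and clauses of the formula. We represent a constraint by a vector $c\in\{-1,0,1\}^d$ with three nonzero entries. An assignment $z\in\{\pm1\}^d$ satisfies it if $\langle z,c\rangle=\pm1$, and violates it if $\langle z,c\rangle=\pm3$.

**Step 2: The environment.** For $d\ge B^2$, set
$$h=B/\sqrt d\le1,\qquad\kappa=10^{-4}\delta h^2.$$
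To draw a context $\nu$, pick a uniform constraint $c$. Then pick $\nu$ uniformly among $c$ and the three basis vectors of its support. The features are $\nu/\|\nu\|$, and the loss is $y=-\frac12+g_\nu(a)/500$, where
$$g_\nu(a)=\tfrac12+\cos^2h-2(\cos h)\,e^{(1-\kappa)\|\nu\|^2/2}\cos(\|\nu\|a)+\tfrac12e^{2(1-\kappa)\|\nu\|^2}\cos(2\|\nu\|a).$$
As $\|\nu\|^2\le3$, we have $|g_\nu|\le250$, so $y\in[-1,0]$. Samples can be simulated in polynomial time to the precision read by the learner.

From $\mathbb E\cos(k(t+sZ))=e^{-k^2s^2/2}\cos(kt)$, we obtain
$$L(\pi_{\theta,1-\kappa})=-\frac12+\frac{V(\theta)}{500},\qquad V(\theta)=\mathbb E_\nu\big[(\cos\langle\theta,\nu\rangle-\cos h)^2\big].$$

**Step 3: Completeness.** Suppose that $z$ satisfies all constraints, and let $\beta=hz$, so that $\|\beta\|=B$. For $\xi\sim\mathcal N(\beta,\kappa I)$, we have $\langle\xi,\nu\rangle=\pm h+U$, where $U$ is centered normal with variance at most $3\kappa$. Moreover, $|\cos(\pm h+U)-\cos h|\le h|U|+U^2/2$. By (1),
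$$500\big(L(\pi_{\beta,1})+\tfrac12\big)=\mathbb EV(\xi)\le6h^2\kappa+\tfrac{27}2\kappa^2\le20h^2\kappa.$$

**Step 4: Soundness.** Given any $\theta$, let $z_i$ be the sign of the representative of $\theta_i$ modulo $2\pi$ in $(-\pi,\pi]$, with $\mathrm{sign}(0)=1$. Call a real number *close* if its distance to $\{\pm h\}+2\pi\mathbb Z$ is less than $h/2$. If $t$ is not close, then
$$|\cos t-\cos h|\ge2\sin(h/4)\sin(3h/4)\ge h^2/4.$$

Suppose that $z$ violates $c$, and that the three coordinates of $\theta$ on the support of $c$ are close. Then $\langle\theta,c\rangle$ is at distance less than $3h/2$ from $\{\pm3h\}+2\pi\mathbb Z$. This set is at distance $2h$ from $\{\pm h\}+2\pi\mathbb Z$, so $\langle\theta,c\rangle$ is not close.

Every violated constraint thus has a context $\nu$ for which $\langle\theta,\nu\rangle$ is not close. Consequently, $z$ violates at most a fraction $64V(\theta)/h^4$ of the constraints.

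**Step 5: Conclusion.** Suppose that a learner returns $\pi_{\theta,s^2}$ with $s^2\ge1-\kappa$, and has excess risk at most $\kappa^2$. Draw $\theta'\sim\mathcal N(\theta,(s^2-1+\kappa)I)$, and round it as in Step 4. On a satisfiable instance, (1) and Step 3 give
$$\mathbb EV(\theta')\le20h^2\kappa+500\kappa^2\le21h^2\kappa.$$
The expected violated fraction is then at most $1344\kappa/h^2\le\delta/7$. With probability at least $6/7$, we find an assignment violating less than a fraction $\delta$. On a negative instance, no such assignment exists. The gap problem is therefore solved with one-sided error.

Recall that $\kappa=10^{-4}\delta B^2/d$.

- For (i), a sample size $n=\mathrm{poly}(d)$ makes the slack at most $\kappa$ and the excess risk at most $\kappa^2$.
- For (ii), the same holds for $n=\lceil e^{c'd}\rceil$ with any fixed $c'>0$, once $d$ is large. A small enough $c'$ contradicts Gap-ETH.
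- For (iii), the running time is $e^{10^4cd/\delta}\,\mathrm{poly}(d)$. This contradicts Gap-ETH for a small enough $c$, independent of $B$. ∎

## D Analysis of the Kernel Method

*Proof of Proposition 6.1.* By orthonormality of the $h_j$, for every $x$ and $f$,
$$\mathbb E_a\|\Psi(x,a)\|_{\mathcal H}^2=\frac1{1-\rho}=b^2,\qquad\|f(x,\cdot)\|_2\le\|f\|_{\mathcal H}.\tag{8}$$

**Step 1: One clipped weight approximates the whole class.** Let $p$ attain $r=r_n(b)$, and set $M=nr$ and $\zeta=\min\{e_b,M\}$. Then
$$\|e_b-\zeta\|_1\le M^{1-p}\|e_b\|_p^p=r,\qquad\|\zeta\|_2^2\le M^{2-p}\|e_b\|_p^p=nr^2.$$
Expand $\zeta=\sum_jc_jh_j$. For $\|\beta\|\le B$, define $f_\beta=(c_j(\beta/B)^{\otimes j})_{j\ge0}$, so that $\|f_\beta\|_{\mathcal H}\le r\sqrt n$.

For $|c|\le1$, consider the Ornstein–Uhlenbeck operator $T_cg(a)=\mathbb Eg(ca+\sqrt{1-c^2}\,Z)$. It is a contraction of $L^1(\varphi)$, and it satisfies $T_ch_j=c^jh_j$ and $T_ce_b=e_{cb}$. With $t=\langle\beta,\psi(x)\rangle$, we have
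$$f_\beta(x,\cdot)=\sum_jc_j(t/b)^jh_j=T_{t/b}\,\zeta.$$
Hence, for every $x$,
$$\|f_\beta(x,\cdot)-e_t\|_1=\|T_{t/b}(\zeta-e_b)\|_1\le r.\tag{9}$$

**Step 2: Computing a rounding.** Take anchors $t_k$ on a grid of $[-B,B]$ with mesh at most $1/n$. For a probability vector $q$, let $v_q=\sum_kq_ke_{t_k}$. Projections only rescale the iterates, and $|g_i|\,r/b\le1$. By (2), the function $(v_q-f_i(x,\cdot))\varphi$ is therefore a combination of Gaussian densities with variances in $[1/b^2,1]$, whose coefficients have absolute sum at most $n$.

Let $\epsilon=1/(4n^2)$. Cover the window of half-width $\sqrt{2\log(1/\epsilon)}$ around each mean by cells of a grid with mesh $\epsilon/b$. Complete these cells into a partition of $\mathbb R$ into $\mathrm{poly}(n,B)$ intervals $I$. Each of the Gaussian densities is within $2\epsilon$ in $L^1(da)$ of a step function on this partition. Thus
$$\|v_q-f_i(x,\cdot)\|_1\le\sum_I\Big|\sum_kq_kM_{kI}\Big|+\frac1n,\qquad M_{kI}=\int_I\big(e_{t_k}(a)-f_i(x,a)\big)\varphi(a)\,da.$$

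By linear programming, solve the bilinear game
$$\min_q\ \max_{|s_I|\le1/2}\ \sum_{k,I}q_ks_IM_{kI}$$
to duality gap $1/n$. Let $s$ be the step function with values $s_I$. Then $(v_q,s)$ satisfies (3) at every anchor, with $2/n$ in place of $3/n$. Since $\|e_t-e_{t'}\|_1\le|t-t'|$, it satisfies (3) for all $|t|\le B$. All other operations only use the kernel (2), which proves the claim on running time.

**Step 3: From risk to linear regret.** This step adapts the distance-penalty reduction of Cutkosky and Orabona (2018). Let $\beta$ be optimal in $\Pi_B$, fix $x$, and set $t=\langle\beta,\psi(x)\rangle$. Write $v$, $s$ and $f$ for the weight of $\pi_i$, for $s_i$ and for $f_i$ at $x$. The function $\eta(a)=\mathbb E[y+\frac12\,|\,x,a]$ is bounded by $1/2$. By (3) and (9),
$$\begin{aligned}\langle\eta,v-e_t\rangle&\le\tfrac12\|v-f\|_1+\langle\eta,f-e_t\rangle\\&\le\langle\eta-s,\,f-e_t\rangle+3/n\\&\le\langle\eta-s,\,f-f_\beta(x,\cdot)\rangle+r+3/n.\end{aligned}$$
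Let $X_i=g_i\langle f_i-f_\beta,\Psi(x_i,a_i)\rangle_{\mathcal H}$, and let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ samples. Averaging over $x$ gives
$$L(\pi_i)-L(\pi_{\beta,1})\le\mathbb E_{i-1}X_i+r+3/n.$$

**Step 4: Summing.** The usual telescoping of $\|f_i-f_\beta\|_{\mathcal H}^2$ (Zinkevich, 2003) gives
$$\sum_iX_i\le\frac{nrb}2+\frac r{2b}\sum_i\|\Psi(x_i,a_i)\|_{\mathcal H}^2.$$
The right-hand side is nonnegative and has mean $nrb$ by (8).

Also by (8), $\mathbb E_{i-1}X_i^2\le4nr^2$. Orthogonality of martingale increments then gives $\mathbb E|\sum_i(X_i-\mathbb E_{i-1}X_i)|\le2nr$. Since $L$ is linear in the policy,
$$\mathcal E(\bar\pi)\le(b+3)\,r+3/n.$$
The bounds $b\le\sqrt2B$ and $r\le\sqrt e\,r_n(B)$ conclude the proof. ∎

*Proof of Remark 6.1.* For $k=1,\dots,n$, let $\mu_k(x)$ be the $k/n$-quantile of the mixing distribution of $\bar\pi(\cdot|x)$. The conditional risk of $\mathcal N(t,1)$ is $1$-Lipschitz in $t$, and the quantile function is monotone with values in $[-B,B]$. The average risk of the $n$ policies $\mathcal N(\mu_k(x),1)$ is therefore at most $L(\bar\pi)+2B/n$.

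Each of these policies has $\|w\|_p\le e^{(p-1)B^2/2}$. Select among them on the second sample as in Step 3 of Algorithm 1, with $\ell=4\log n$. Inequality (4) gives the result. ∎
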